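# UNIFORM OPTIMALITY OF CROSS VALIDATION IN KERNEL REGRESSION ON A CONVEX DOMAIN

Claude

*Autonomous unpublished manuscript*

*Abstract.* The bandwidth of the Nadaraya–Watson estimator is chosen by leave-one-out cross validation from the polynomial range of Härdle and Marron (1985). The kernel is nonnegative, even, Hölder continuous, compactly supported and positive at the origin. The design lies in a convex body on which its density and the weight function are bounded above and below, and the standardized errors have bounded conditional moments. The ratio of the resulting loss to the smallest attainable loss is shown to tend to one almost surely, at a polynomial rate, uniformly over all square integrable regression functions and all noise levels, including zero. There is no additive remainder. For infinitely differentiable kernels, and ranges whose endpoints have ratio tending to infinity, no selection rule has a better worst-case exponent under integrated squared error.

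*Key words and phrases.* Kernel regression, cross validation, uniform asymptotic optimality, small noise, minimax lower bound.

## 1. Introduction.

A sample $(X_1,Y_1),\dots,(X_n,Y_n)$ is drawn independently from the law of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. The target is $m(x)=E[Y|X=x]$, and $f$ denotes the density of $X$. With $K_h(x)=h^{-d}K(x/h)$, the Nadaraya–Watson estimator is

$$\hat m_h(x)=\sum_{i=1}^n p_i(x)Y_i,\qquad p_i(x)=\frac{K_h(x-X_i)}{n\hat f_h(x)},\qquad \hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

Given a weight function $w$, its accuracy is measured by the averaged, integrated and conditional mean integrated squared errors,

$$d_A(h)=n^{-1}\sum_{j}[\hat m_h(X_j)-m(X_j)]^2w(X_j),$$

$$d_I(h)=\int(\hat m_h-m)^2wf,\qquad d_C(h)=E[d_I(h)|X_1,\dots,X_n].$$

Any one of these is denoted by $d_\bullet$. Let $\hat m_{h,j}$ be the estimator computed without the $j$th observation. Cross validation selects a minimizer $\hat h$, over an interval $H_n$, of

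$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{h,j}(X_j)]^2w(X_j).$$

Härdle and Marron (1985) proved that $d_\bullet(\hat h)/\inf_{H_n}d_\bullet\to1$ almost surely, for one fixed law with $m$ and $f$ Hölder continuous. Their proof compares each error term with the variance due to the noise, which has order $(nh^d)^{-1}$. It therefore needs noise to be present, and its constants deteriorate as the signal grows relative to the noise.

Later work has followed three lines. For smooth $m$, Härdle, Hall and Marron (1988) found the second-order behavior of $\hat h$, while Hall, Li and Racine (2007) and Schafgans and Zinde-Walsh (2026) allowed irrelevant or degenerate regressors. For arbitrary $m$ and loss measured at the design points, Li (1987), Andrews (1991) and Kneip (1994) developed a theory of selection among linear smoothers. For integrated loss without smoothness, there are oracle inequalities such as those of Györfi, Kohler, Krzyżak and Walk (2002, Chapters 7 and 8). These assume $|Y|\le B$ and have an additive remainder of order at least $B^2/n$. That remainder can exceed the optimal loss when the noise is small or $m$ is sharply peaked.

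This paper shows that, for nonnegative kernels on a convex domain, neither a remainder nor a regularity condition on $m$ is needed. The loss ratio tends to one at a rate which is the same for every square integrable $m$ and every noise level. For $d_A$, this is a quantitative version of the argument of Li and Andrews. For $d_I$ and $d_C$, I know of no earlier result of this kind. The closest in spirit is that of Cohen, Davenport and Leviatan (2013) on least squares in a fixed linear space from noiseless random samples, and their sampling estimates are adapted below.

The classical proof rests on the equivalence of $d_A$ and $d_I$, which is false in this generality. It is replaced by the fact that $d_A-d_I$ is nearly independent of $h$. A lower bound on the loss must also be found without help from the noise. It comes from viewing the bias as a nonlocal elliptic operator applied to $m$, and using the hole-filling device of Widman (1971).

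Section 2 states the main theorem and Section 3 a lower bound for all selection rules. Section 4 gives examples. The proofs occupy Sections 5–11.

## 2. Uniform asymptotic optimality.

Fix positive constants $\kappa,\delta,s,C_1,C_2,\dots$ and a compact convex set $D\subset\mathbb R^d$ with nonempty interior. The assumptions are:

**(A.1)** $H_n=[\underline h,\bar h]$, with $\kappa^{-1}n^{\delta-1/d}\le\underline h\le\bar h\le\kappa n^{-\delta}$.

**(A.2)** $K$ is an even probability density which vanishes outside the unit ball, and $K(0)>0$. Also $K\in C^s$, meaning that its derivatives of order $l=\lceil s\rceil-1$ are Hölder continuous with exponent $s-l$.

**(A.3)** $X$ takes its values in $D$, and both $f$ and $w$ lie between $\kappa^{-1}$ and $\kappa$ on $D$.

**(A.4)** $EY^2<\infty$. The error $e=Y-m(X)$ has variance $\sigma^2\ge0$ and satisfies $E[|e|^k|X]\le C_k\sigma^k$ for $k=1,2,\dots$.

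Let $\mathcal P$ be the class of all laws satisfying (A.3) and (A.4), and put

$$\eta=\eta_n=(n\underline h^d)^{-s/(2s+d)},\qquad \rho_n=\bar h^{d/2}+\eta_n .$$

By (A.1), $\rho_n$ tends to zero like a power of $n$ or faster. Below, $\hat h$ is any minimizer of $CV$. Conventions for zero denominators, or for an unattained minimum, do not matter, since these cases fall in the exceptional event.

**THEOREM 1.** *Assume* (A.1)–(A.4). *For every $\alpha>0$ there are $c,C>0$ such that, for each of $d_\bullet=d_A,d_I,d_C$ and all $N$,*

$$\sup_{P\in\mathcal P}P\Big[d_\bullet(\hat h)>(1+n^{\alpha}\rho_n)\inf_{h\in H_n}d_\bullet(h)\ \text{ for some }n\ge N\Big]\le CN^{-c}.$$

Taking $\alpha$ small and letting $N\to\infty$ gives almost sure asymptotic optimality. The constants do not depend on $m$, on any norm of $m$, or on $\sigma$.

Condition (A.1) is that of Härdle and Marron. Condition (A.4) is a scale-free form of their moment condition, imposed on the errors only. Thus $Y$ need have no moment beyond the second, and noiseless data are covered.

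No continuity of $f$ is required, and boundary effects are included in the loss. In other respects (A.2) and (A.3) are narrower than the assumptions of Härdle and Marron. They allow signed or asymmetric kernels with unbounded support, nonconvex designs, and weights that vanish on part of the design. With $f$ merely measurable, a signed kernel could make the expected denominator vanish. Section 4 shows that the lower bound on $w$ cannot simply be removed.

## 3. The best possible rate.

Put

$$\rho_n^*=\bar h^{d/2}+(n\underline h^d)^{-1/2}.$$

The first term reflects the number of disjoint windows at the largest bandwidth. The second reflects the number of observations in one window at the smallest. Neither can be avoided.

**THEOREM 2.** *Assume* (A.1) *with $\bar h/\underline h\to\infty$, and* (A.2) *with $s\ge1$. Let $X$ be uniform on $[0,1]^d$, let $w=1$, and let the errors be standard normal and independent of $X$. For every $\alpha>0$ there is $c>0$ with the following property. For all large $n$ and every $H_n$-valued function $\tilde h$ of the sample, there is a bounded $m$ for which*

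$$P\Big[d_I(\tilde h)\ge(1+n^{-\alpha}\rho_n^*)\inf_{h\in H_n}d_I(h)\Big]\ge c.$$

If $K$ is infinitely differentiable, then $s$ is arbitrary and Theorem 1 holds with $\rho_n^*$ in place of $\rho_n$. In the setting of Theorem 2, cross validation then attains the minimax relative excess loss up to an arbitrarily small power of $n$. The same holds for any $s\ge1$ when $\eta_n\le\bar h^{d/2}$. Whether $\eta_n$ is sharp for finite $s$ is not decided here.

## 4. Examples.

Let $d=1$, and let $K$ be the Epanechnikov kernel, so that $s=1$.

Take $X$ uniform on $[0,1]$, $w=1$, $m(x)=x$, and normal errors with $\sigma=n^{-1/4}$. Uniformity permits the law to depend on $n$. By Lemmas 3 and 5 below, $d_I(h)$ has the order of $h^3+h/n+n^{-3/2}h^{-1}$. On $H_n=[n^{-1/2},n^{-1/4}]$ the minimum is attained in the interior and has order $n^{-9/8}$. A remainder of order $1/n$ says nothing about the loss ratio here. Theorem 1 bounds it by $1+n^{\alpha-1/8}$, and gives the same bound for $m(x)=x^{-0.49}$ or for the indicator of any measurable set.

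Next let $Y=m(X)$, where $m$ is the indicator of a set of probability $1/n$. With probability tending to $\exp(-1)$, all responses vanish, and then $d_A(h)=0<d_I(h)$ for every $h$. So the distances are not uniformly equivalent, although one rule is uniformly optimal for all of them.

Finally, let $X$ be uniform on $[0,2]$, $w=1_{[0,1]}$, $Y=1\{X\ge1+2\underline h\}$ and $\bar h\ge3\underline h$. Let $h'$ be the distance from the last design point in $[0,1]$ to the first with $Y=1$. With probability tending to one, $h'\in H_n$ and $CV(h')=0$, but $d_I(h')>0=d_I(\underline h)$. Thus Theorem 1 fails for this weight.

## 5. Proof of Theorem 1.

Fix a small $\varepsilon>0$. Constants $c,C$ depend only on $\varepsilon$, $K$ and the quantities fixed in Section 2. All $O$, $o$ and $\asymp$ statements are uniform over $\mathcal P$, and $n$ is assumed to exceed such a constant.

Write $a\preceq b$ if $a\le Cn^{k\varepsilon}b$ for a numerical constant $k$. Take $\varepsilon$ so small that the quantities below which are $\preceq\rho_n$ tend to zero. A statement holds *typically* if the probability that it fails for some $n\ge N$ is at most $CN^{-\varepsilon}$. A failure probability of $O(n^{-2})$ for each $n$ is enough for this.

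Let $\lambda=nh^d$ and

$$\langle\phi,\psi\rangle=\int\phi\psi wf,\qquad\langle\phi,\psi\rangle_n=n^{-1}\sum_j(\phi\psi w)(X_j),\qquad[\phi,\psi]=\langle\phi,\psi\rangle_n-\langle\phi,\psi\rangle .$$

The norms of the two inner products are $\|\cdot\|$ and $\|\cdot\|_n$. By convexity, $D\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in D$ and $r\le1$. Hence $f_h=K_h*f\asymp1$ on $D$. Set $\ell_h(x,y)=K_h(x-y)/f_h(x)$ and define

$$L_h\phi(x)=\int\ell_h(x,y)\phi(y)f(y)\,dy,\qquad S_h\phi(x)=\sum_ip_i(x)\phi(X_i),$$

$$W_h\phi(x)=n^{-1}\sum_i\ell_h(x,X_i)[\phi(X_i)-L_h\phi(x)].$$

The summands of $W_h\phi$ are centered, and

$$S_h\phi=L_h\phi+(f_h/\hat f_h)W_h\phi. \tag{5.1}$$

Write $m_h=L_hm$ and $b_h=m_h-m$. The local variation of $m$ is measured by

$$\mathcal E_h(U)=h^{-d}\iint_{x,y\in U,\ |x-y|\le h}[m(x)-m(y)]^2dx\,dy,\qquad\mathcal E_h=\mathcal E_h(D).$$

The noiseless loss will turn out to have the order of

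$$R(h)=\|b_h\|^2+\mathcal E_h/\lambda .$$

For convex $U\subset D$ and every positive integer $k$,

$$\mathcal E_{kh}(U)\le k^2\mathcal E_h(U). \tag{5.2}$$

To see this, cut the segment from $x$ to $y$ into $k$ equal pieces and apply the Cauchy–Schwarz inequality. The map from $(x,y)$ to the endpoints of any one piece has Jacobian $k^{-d}$, and (5.2) follows. In particular $\mathcal E_h(U)\asymp\mathcal E_{h'}(U)$ when $h\asymp h'$. Writing a variance as a double integral also gives, for $U=D\cap B(z,r)$ with $z\in D$ and $r\ge h$,

$$\int_U(m-\bar m_U)^2\le C(r/h)^2\mathcal E_h(U), \tag{5.3}$$

where $\bar m_U$ is the Lebesgue average over $U$.

An *octave* is an interval $[t,2t]$ which meets $H_n$ and has $t$ an integer power of 2. Choose $h_t$ to minimize $\|b_h\|$ over the octave, and put $u_t=m-m_{h_t}$. Neither depends on $n$. For $h$ in the octave, $\|u_t\|\le\|b_h\|$ and $R(h_t)\le CR(h)$.

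Let $\mathcal Q_t$ be the Voronoi partition of $D$ generated by a maximal $t$-separated subset. A cell $Q$ with center $x_Q$ lies in $B(x_Q,t)$ and contains a ball of radius $ct$. The sets $Q^*=D\cap B(x_Q,5t)$ have bounded overlap. Put

$$c_Q=\bar m_{Q^*},\qquad a_Q^2=t^{-d}\int_{Q^*}(m-c_Q)^2,\qquad\|\psi\|_*^2=\sum_{Q\in\mathcal Q_t}t^d\sup_Q\psi^2 .$$

By (5.3),

$$t^da_Q^2\le C\mathcal E_t(Q^*),\qquad\sum_Qt^da_Q^2\le C\mathcal E_t. \tag{5.4}$$

This gives $a_Q^2\le CnR(h)$. The first lemma improves that bound by a power of $\lambda$.

**LEMMA 1.** *There is a constant $\gamma>0$ such that $\max_{Q\in\mathcal Q_t}a_Q^2\le Cn\lambda^{-\gamma}R(h)$ for every octave and every $h\in[t,2t]$.*

Now let $g$ be the largest integer power of 2 not exceeding $\underline h(n\underline h^d)^{-1/(2s+d)}$. For all octaves,

$$g\le t,\qquad(g/t)^s\le C\eta,\qquad(ng^d)^{-1/2}\asymp\eta,\qquad\lambda^{-1/2}\le C\eta .$$

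Let $\mathcal V$ consist of the functions which are polynomials of degree at most $l$ on each cell of $\mathcal Q_g$. On each such cell,

$$\sup\pi^2\le Cg^{-d}\int\pi^2,\qquad\pi\in\mathcal V. \tag{5.5}$$

Let $T\psi\in\mathcal V$ be the cellwise Taylor polynomial of $\psi$ about the cell centers. Call $\psi$ *regular at scale $t$* if $x\mapsto\psi(tx)$ has $C^s$ norm at most $C$. In that case $|\psi-T\psi|\le C(g/t)^s$.

For $h\in[t,2t]$, the functions $f_h$, $1/f_h$ and $t^d\ell_h(\cdot,y)$ are regular at scale $t$ on $D$. Since $m_h-c_Q=L_h(m-c_Q)$, so is $(m_h-c_Q)/a_Q$ on $D\cap B(x_Q,2t)$, where $0/0=0$.

**LEMMA 2.** *Typically the following hold for all octaves, all $h\in[t,2t]$ and all $\pi,\pi'\in\mathcal V$.*

(a) *A ball with center in $D$ and radius $r\in[g,1]$ contains between $cnr^d$ and $Cnr^d$ design points, and $\sup_D|\hat f_h/f_h-1|\preceq\lambda^{-1/2}$. In particular $\|\psi\|+\|\psi\|_n\le C\|\psi\|_*$ for all $\psi$.*

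(b) $|[\pi,\pi']|\preceq\eta\|\pi\|\|\pi'\|$.

(c) $\|u_t\|_n\le n^\varepsilon\|u_t\|$ *and* $|[u_t,\pi]|\preceq\eta\|u_t\|\|\pi\|$.

(d) $\|W_hm\|_*\preceq R(h)^{1/2}$, $\ \|W_hm-TW_hm\|_*\preceq\eta R(h)^{1/2}$, *and* $\|W_hu_t\|_*\preceq\lambda^{-1/2}\|u_t\|$.

The next two lemmas concern the noiseless estimator $S_hm$.

**LEMMA 3.** *Typically $\|S_hm-m\|^2\asymp R(h)$ for all $h\in H_n$.*

**LEMMA 4.** *There is a random variable $\Gamma_n$, not depending on $h$, such that typically, for all $h\in H_n$,*

$$|\Gamma_n|\preceq R(h),\qquad\Big|\,\|S_hm-m\|_n^2-\|S_hm-m\|^2-\Gamma_n\Big|\preceq\eta R(h).$$

To restore the noise, let $\mathbf e=(e_1,\dots,e_n)$ and $M_A(h)=E[d_A(h)|X_1,\dots,X_n]$. Define the variance terms $v$ and $v_A$ by

$$d_C=\|S_hm-m\|^2+v,\qquad M_A=\|S_hm-m\|_n^2+v_A .$$

**LEMMA 5.** *Typically, for all $h\in H_n$,*

(a) $v\asymp\sigma^2/\lambda$ *and* $|v_A-v|\preceq\eta v$;

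(b) $|d_I-d_C|\preceq h^{d/2}d_C$, $\ |d_A-M_A|\preceq h^{d/2}M_A$, *and* $|CV-\|\mathbf e\|_n^2-M_A|\preceq\rho_nM_A$.

Lemmas 1–5 are proved in Sections 6–10, respectively. Lemmas 3, 4 and 5(a) give

$$|M_A-\Gamma_n-d_C|\preceq\eta\,d_C,\qquad M_A\preceq d_C . \tag{5.6}$$

Put $\Gamma_\bullet=\|\mathbf e\|_n^2$ for $d_A$, and $\Gamma_\bullet=\|\mathbf e\|_n^2+\Gamma_n$ for $d_I$ and $d_C$. By (5.6) and Lemma 5(b), there is a nonrandom $\xi_n\preceq\rho_n$ such that typically

$$|CV(h)-\Gamma_\bullet-d_\bullet(h)|\le\xi_nd_\bullet(h)\qquad\text{for all }h\in H_n .$$

Since $CV(\hat h)\le CV(h)$, it follows that $(1-\xi_n)d_\bullet(\hat h)\le(1+\xi_n)d_\bullet(h)$ for all $h\in H_n$. Choosing $\varepsilon$ small in comparison with $\alpha$ proves Theorem 1. ∎

## 6. Proof of Lemma 1.

The measure $J(dx,dy)=K_h(x-y)f(x)f(y)\,dx\,dy$ is nonnegative and symmetric. Writing $\nabla\phi=\phi(x)-\phi(y)$, symmetry gives

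$$\int\nabla\phi\,\nabla m\,dJ=-2\int\phi\,b_hf_hf \tag{6.1}$$

for every square integrable $\phi$. Fix $Q$, and put

$$U_r=D\cap B(x_Q,r),\qquad F(r)=\int_{U_r\times U_r}(\nabla m)^2dJ .$$

The kernel is bounded, and is bounded below near the origin. So (5.2) shows that $F(r)\asymp\mathcal E_h(U_r)$.

Let $r\ge h$. Choose a $(1/r)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $B(x_Q,r)$ and to 0 outside $B(x_Q,2r)$. Let $\bar m=\bar m_{U_{3r}}$, and apply (6.1) to $\phi=\chi(m-\bar m)$, for which

$$\nabla\phi=\chi(x)\nabla m+(m(y)-\bar m)\nabla\chi .$$

On the support of $J$, the factor $\nabla\chi$ is bounded by $h/r$ and vanishes outside $(U_{3r}\times U_{3r})\setminus(U_r\times U_r)$. By (5.3), $\int_{U_{3r}}(m-\bar m)^2\le C(r/h)^2F(3r)$. Two applications of the Cauchy–Schwarz inequality therefore yield

$$\begin{aligned}F(r)\le\int\chi(x)(\nabla m)^2dJ&\le CF(3r)^{1/2}\Big\{[F(3r)-F(r)]^{1/2}+(r/h)\|b_h\|\Big\}\\&\le\tfrac12F(3r)+C'[F(3r)-F(r)]+C'(r/h)^2\|b_h\|^2 .\end{aligned}$$

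Add $C'F(r)$ to both sides. With $\vartheta=(C'+\frac12)/(C'+1)<1$, this gives

$$F(r)\le\vartheta F(3r)+(r/h)^2\|b_h\|^2 .$$

No upper restriction on $r$ has been used. Iterating $k$ times from $r=5t$,

$$F(5t)\le C\vartheta^k\mathcal E_h+C9^k\|b_h\|^2\le C(\vartheta^k\lambda+9^k)R(h).$$

Take $9^k\asymp\lambda^{1/2}$. Then $F(5t)\le C\lambda^{1-\gamma}R(h)$ for some $\gamma>0$. The lemma follows from (5.4). ∎

## 7. Proof of Lemma 2.

Since $ng^d$ exceeds a power of $n$, part (a) follows from Bernstein's inequality on grids of polynomial size. The bounds extend from the grids by inclusion of balls and by Hölder continuity of $K$.

For (b), choose an orthonormal basis $(\varphi_k)$ of $\mathcal V$ cell by cell. By (5.5), $\sum_k\varphi_k^2\le Cg^{-d}$. The matrix $([\varphi_k,\varphi_{k'}])$ is block diagonal with blocks of bounded size. Each entry is a sum of independent centered terms bounded by $C\eta^2$, with total variance at most $C\eta^2$. Bernstein's inequality proves (b).

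For (c) and (d), only second moments are available. Consider a block $N\le n\le2N$, and fix the pair $(t,g)$. There are $O(\log^2N)$ possible pairs. It is enough to bound the expected maximum over the block of each squared quantity by $C\log N$ times the square of its asserted order. Markov's inequality then gives a failure probability of $O(N^{-2\varepsilon}\log^3N)$ for the block, and this can be summed over dyadic $N$.

Clearly $E\max_n\|u_t\|_n^2\le2\|u_t\|^2$. By Doob's inequality,

$$E\max_n\sup_{\|\pi\|\le1}[u_t,\pi]^2\le\sum_kE\max_n[u_t,\varphi_k]^2\le C(Ng^d)^{-1}\|u_t\|^2 .$$

This proves (c).

For (d), let $\nu_n(\phi)=n^{-1}\sum_i\phi(X_i)-E\phi(X)$. Nemirovski's inequality states that independent centered vectors $\zeta_i\in\mathbb R^k$, $k\ge3$, satisfy

$$E\Big|\sum_i\zeta_i\Big|_\infty^2\le C\log k\sum_iE|\zeta_i|_\infty^2$$

[see Dümbgen, van de Geer, Veraar and Wellner (2010)]. Let $\mathcal G$ be a family of functions bounded by $C$, with a $1/N$-net in supremum norm of size at most $N^C$. Replacing $G\in\mathcal G$ by a net point changes $\nu_n(G\phi)$ by at most $1/N$ times the sum of the empirical and true means of $|\phi|$. Hence the inequalities of Nemirovski and Doob give

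$$E\max_n\sup_{G\in\mathcal G}\nu_n(G\phi)^2\le CN^{-1}\log N\int_D\phi^2 . \tag{7.1}$$

For $x\in D\cap B(x_Q,2t)$ and $h\in[t,2t]$,

$$t^dW_hm(x)=\nu_n\big(G_{x,h}(m-c_Q)1_{Q^*}\big)-\nu_n\big(G'_{x,h}a_Q1_{Q^*}\big),$$

where $G_{x,h}(y)=t^d\ell_h(x,y)$ and $G'_{x,h}=G_{x,h}\,[m_h(x)-c_Q]/a_Q$. As functions of $x$, both are regular at scale $t$, uniformly in $y$. Their $x$-derivatives of order at most $l$ are Hölder continuous in $(x,h)$, with constants polynomial in $N$. Thus (7.1) applies, and

$$E\max_n\sup_{x\in Q,\,h}|W_hm(x)|^2\le C(Nt^d)^{-1}a_Q^2\log N .$$

Multiplying by $t^d$, summing over $Q$ and using (5.4) proves the first assertion of (d).

Now apply $(t/g)^s(I-T)$ to $G_{x,h}$ and $G'_{x,h}$ in the variable $x\in Q$. The resulting families are again bounded and supported in $Q^*$. They have polynomial nets, constructed separately on each cell of $\mathcal Q_g$. The same calculation proves the second assertion.

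For the third, replace $m$, $c_Q$ and $a_Q^2$ by $u_t$, $0$ and $t^{-d}\int_{Q^*}u_t^2$. This last argument applies to any nonrandom square integrable function in place of $u_t$. ∎

## 8. Proof of Lemma 3.

Talagrand's inequality is used in the following form, due to Klein and Rio (2005). Let $\zeta_i$ be independent centered elements of a separable Hilbert space. Suppose that $\|\zeta_i\|\le B$, and that $\sum_iE\langle\psi,\zeta_i\rangle^2\le\Sigma$ whenever $\|\psi\|\le1$. Then $Z=\|\sum_i\zeta_i\|$ satisfies

$$P[|Z-EZ|\ge x]\le2\exp\{-x^2/(2\Sigma+4B\,EZ+3Bx)\}. \tag{8.1}$$

If $m$ is constant almost everywhere, Lemmas 3 and 4 are trivial. Otherwise $R=R(h)>0$. For $h\in[t,2t]$ put $W=W_hm_{h_t}$. By (5.1),

$$S_hm-m=b_h+W+W_hu_t+(f_h/\hat f_h-1)W_hm .$$

By Lemma 2, the last two terms have norm $o(R^{1/2})$. It remains to study $\|b_h+W\|$.

First,

$$E\|W_hm\|^2=n^{-1}\iint\ell_h(x,y)^2[m(y)-m(x)-b_h(x)]^2f(y)w(x)f(x)\,dy\,dx .$$

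With $b_h$ omitted, this has the order of $\mathcal E_h/\lambda$, by (5.2). The omission changes its square root by at most $C\lambda^{-1/2}\|b_h\|$. Since also $E\|W_hu_t\|^2\le C\|b_h\|^2/\lambda$,

$$\|b_h\|^2+E\|W\|^2\asymp R. \tag{8.2}$$

Let $a=\max_Qa_Q$. On $D\cap B(x_Q,3t)$ one has $|m_{h_t}-c_Q|\le Ca$. Hence the summands of $W$ satisfy

$$|\zeta_i(x)|\le Can^{-1}K_h(x-X_i).$$

By Young's convolution inequality and Lemma 1, (8.1) applies with

$$B\le Can^{-1}h^{-d/2}\le C\lambda^{-\gamma/2}R^{1/2},\qquad\Sigma\le Ca^2/n\le C\lambda^{-\gamma}R .$$

Integrating (8.1) shows that $\operatorname{Var}\|W\|=o(R)$. Taking $x=\lambda^{-\gamma/8}R^{1/2}$ then shows that $\|W\|^2=E\|W\|^2+o(R)$, outside an event of probability at most $C\exp(-n^c)$. With the same $B$ and $\Sigma$, Bernstein's inequality gives $\langle b_h,W\rangle=o(R)$ outside such an event. By (8.2), $\|b_h+W\|^2\asymp R$.

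These bounds hold simultaneously on any grid of polynomial size. Within an octave, and for every design, moving from $h$ to $h'$ changes $m_h$ and $W$ uniformly by at most

$$n^C|h-h'|^{\min(s,1)}R^{1/2}, \tag{8.3}$$

because $a\le C(nR)^{1/2}$. A sufficiently fine polynomial grid therefore gives the result for all $h$. ∎

## 9. Proof of Lemma 4.

Choose the octave $[t^*,2t^*]$ for which $R(h_t)$ is smallest. Put

$$h^*=h_{t^*},\qquad u=u_{t^*},\qquad\Gamma_n=[u,u].$$

Fix $h\in H_n$ and let $R=R(h)$. Then $\|u\|^2\le R(h^*)\le CR$, so Lemma 2(c) gives $|\Gamma_n|\preceq R$.

The function $\Delta=m_h-m_{h^*}=b_h+u$ is nonrandom, and $\|\Delta\|\le CR^{1/2}$. Although $b_h$ and $u$ may be unbounded, $\Delta$ is not. Indeed, regularity of $(m_h-c_Q)/a_Q$ and Lemma 1, applied at both $h$ and $h^*$, give

$$\sup_D|\Delta-T\Delta|\le C\eta(nR)^{1/2}.$$

Applying (5.5) to $T\Delta$ on each cell,

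$$\sup_D|\Delta|\le Cg^{-d/2}\|\Delta\|+C\sup_D|\Delta-T\Delta|\le C\eta(nR)^{1/2}. \tag{9.1}$$

It will now be shown that typically

$$|[\Delta,\Delta]|+|[\Delta,u]|\preceq\eta R,\qquad\sup_{\pi\in\mathcal V,\,\|\pi\|\le1}|[\Delta,\pi]|\preceq\eta R^{1/2}. \tag{9.2}$$

Let $u'=u1\{|u|\le\kappa^{1/2}n^{1/2+\varepsilon}\|u\|\}$. By Lemma 2(c), $u'=u$ at every design point. Also $\int|u-u'|wf\le Cn^{-1/2}\|u\|$, so (9.1) gives $|\langle\Delta,u-u'\rangle|\le C\eta R$.

Each of $[\Delta,\Delta]$ and $[\Delta,u']$ is a sum of independent centered terms. By (9.1), the terms are bounded by $Cn^\varepsilon\eta R$ and the total variance is at most $C\eta^2R^2$. Bernstein's inequality gives the first part of (9.2).

The supremum in (9.2) is the Euclidean norm of the vector $([\Delta,\varphi_k])_k$. This vector is a sum of independent centered vectors. Its mean squared norm is at most $C\eta^2R$, and each summand has norm at most

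$$Cn^{-1}g^{-d/2}\sup|\Delta|\le C\eta^2R^{1/2}.$$

So (8.1) gives the second part. Both applications have failure probability at most $C\exp(-n^c)$, and (8.3) extends them from a polynomial grid to $H_n$.

Finally, put $\pi=TW_hm$. By (5.1),

$$S_hm-m=\Delta-u+\pi+q,\qquad q=(W_hm-\pi)+(f_h/\hat f_h-1)W_hm .$$

By Lemma 2, $\|q\|_*\preceq\eta R^{1/2}$. By Lemma 2 and (9.2), each of $\Delta$, $u$ and $\pi$ is $\preceq R^{1/2}$ in both $\|\cdot\|$ and $\|\cdot\|_n$. Expand $[S_hm-m,S_hm-m]$ bilinearly. Terms containing $q$ are $\preceq\eta R$ in absolute value, by the Cauchy–Schwarz inequality. The other terms, except $[u,u]$, obey the same bound by (9.2) and Lemma 2(b), (c). ∎

## 10. Proof of Lemma 5.

Let $V(x)=E[e^2|X=x]\le C\sigma^2$. By Hoeffding's inequality, typically $n^{-1}\sum_iV(X_i)\ge\sigma^2/2$. Condition on a design satisfying this inequality and the conclusions of Lemmas 2–4. Then

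$$0\le p_i(x)\le C\lambda^{-1}1\{|x-X_i|\le h\},\qquad\sum_ip_i(x)=1. \tag{10.1}$$

Put $\psi=\sum_ip_i^2V(X_i)$, so that $v=\langle\psi,1\rangle$ and $v_A=\langle\psi,1\rangle_n$. Since $\|p_i\|^2\asymp(n\lambda)^{-1}$, one has $v\asymp\sigma^2/\lambda$. By Lemma 2(a), $\hat f_h$ is regular at scale $t$ and bounded below. Thus $\lambda\psi/\sigma^2$ is regular at scale $t$ when $\sigma>0$. Replacing $\psi$ by $T\psi$ and using Lemma 2(b) gives $|[\psi,1]|\preceq\eta\sigma^2/\lambda$. This proves (a), and hence (5.6).

For (b), let $\bar d_A$ be $d_A$ with $\hat m_{h,j}(X_j)$ in place of $\hat m_h(X_j)$, and let $\bar M_A$ be its conditional mean. The leave-one-out weights at $X_j$ are $p_i(X_j)/[1-p_j(X_j)]$ for $i\ne j$. The conditional bias there is exactly

$$\frac{S_hm(X_j)-m(X_j)}{1-p_j(X_j)} .$$

The term omitted from the conditional variance is $O(\sigma^2/\lambda^2)$. Consequently

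$$\bar M_A=(1+O(\lambda^{-1}))M_A . \tag{10.2}$$

Each of $d_I$, $d_A$ and $\bar d_A$ has the form $\|\beta+A\mathbf e\|^2$ in the appropriate norm. Here $\beta$ is the conditional bias and $A$ is a linear map defined on Euclidean $\mathbb R^n$. By (10.1), Jensen's inequality and Lemma 2(a), the operator and Hilbert–Schmidt norms satisfy

$$\|A\|_{\rm op}^2\le C/n,\qquad\|A\|_{\rm HS}^2\le C/\lambda. \tag{10.3}$$

In each case the conditional mean $M$ is at least $\|\beta\|^2+c\sigma^2/\lambda$.

By Theorem 2 of Whittle (1960) and (A.4), for every $k\ge2$ the conditional $L^k$ norm of a linear form $y^{\mathsf T}\mathbf e$ is at most $C(k)\sigma|y|$. That of a centered quadratic form with matrix $B$ is at most $C(k)\sigma^2\|B\|_{\rm HS}$. Hence the $L^k$ norm of $\|\beta+A\mathbf e\|^2-M$ is at most

$$C(k)\big\{\sigma n^{-1/2}\|\beta\|+\sigma^2(n\lambda)^{-1/2}\big\}\le C(k)h^{d/2}M. \tag{10.4}$$

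With $\beta$ and $A$ taken from $\bar d_A$,

$$CV=\|\mathbf e\|_n^2+\bar d_A-2\langle\mathbf e,\beta+A\mathbf e\rangle_n .$$

This $A$ has zero diagonal, so the cross term is centered. It also obeys the bound (10.4). Markov's inequality with large $k$, together with (10.2), proves (b) on any polynomial grid, with failure probability $O(n^{-2})$.

The extension to $H_n$ must not involve any norm of $m$. Write $m_i=m(X_i)$, $\omega=\max_{i,j}|m_i-m_j|$ and $K_{ij}=K((X_i-X_j)/h)$. By convexity and Lemma 2(a), any two design points are joined by a chain of distinct design points with $K_{ij}\ge c$ on every link. Therefore

$$\begin{aligned}\omega^2&\le Cn\sum_{i,j}K_{ij}(m_i-m_j)^2\\&=2Cn\sum_j(m_j-m_1)[m_j-S_hm(X_j)]\sum_iK_{ij}\ \le\ C'n^3\omega\,M_A^{1/2}.\end{aligned}$$

By (5.6) and (10.2), it follows that $\omega+\sigma\le n^CM^{1/2}$ for each of the three means $M$. Also $\max_i|e_i|\le n\sigma$, except with probability $O(n^{-2})$.

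Since the weights sum to one, moving from $h$ to $h'$ changes $\beta$, $A\mathbf e$ and $M^{1/2}$ by at most $n^C|h-h'|^{\min(s,1)}(\omega+\sigma)$. On a sufficiently fine polynomial grid, all quantities in (b) thus change by $O(M/n)$ between grid points. This proves (b) for all $h$. ∎

## 11. Proof of Theorem 2.

The proof constructs a law under which two different estimates are tied for best, and then breaks the tie by a perturbation that cannot be reliably detected. The errors will be $N(0,\sigma^2)$, with $\sigma$ not depending on the rule. Dividing the responses by $\sigma$ gives the stated form.

Put $\eta_0=(n\underline h^d)^{-1/2}$, and take $\varepsilon$ small in comparison with $\alpha$. With a large constant $\Lambda$, distinguish two cases.

*Case I:* $\bar h^{d/2}\ge n^{\alpha/4}\eta_0$. Put $r=\bar h/\Lambda$.

*Case II:* $\bar h^{d/2}<n^{\alpha/4}\eta_0$. Put $r=\Lambda\underline h$.

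In both cases the range of $z=h/r$ contains $[1/\Lambda,\Lambda]$ for large $n$.

Choose a smooth compactly supported $\psi$ with $\int\psi=0$ and $\int\psi^2=1$. With $x_0$ the center of the cube, let $P_0$ be the law given by

$$m(x)=r^{-d/2}\psi((x-x_0)/r),\qquad\sigma^2=\tau nr^d .$$

For large $n$, $m_h=K_h*m$. Define

$$G(h)=B(z)+\tau\mu(h)z^{-d},\qquad B(z)=\int(K_z*\psi-\psi)^2,\qquad\mu(h)=h^d\iint_{D\times D}\ell_h^2\asymp1 .$$

Then $B(z)\to0$ as $z\to0$. Since $\int\psi=0$ and $K$ is Lipschitz, $|B(z)-1|\le Cz^{-d-1}$ for $z\ge1$.

Choose constants in the following order. First take $z_0\le1$ and $\tau_0>0$ so that $G(rz_0)\le\frac12$ when $\tau=\tau_0$. Next take $z_1\ge1$ so that $G-1\asymp\tau z^{-d}$ for all $z\ge z_1$ and $\tau\ge\tau_0$. Then take $\tau_1>\tau_0$ so that $G\ge3$ for $z\le z_1$ when $\tau=\tau_1$. Finally take $\Lambda$ large.

For $\tau\in[\tau_0,\tau_1]$, the minimum of $G$ over $z\ge z_1$ lies in $[1,1+C\Lambda^{-d}]\subset[1,2]$. By continuity, for some such $\tau$ it equals the minimum over $z\le z_1$. Fix this $\tau$, and let $h_1\le rz_1\le h_2$ be minimizers on the two ranges. Then $h_2/r\ge c\Lambda$ and

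$$2\langle m_{h_1},m\rangle\ge1-B(h_1/r)\ge c\tau_0z_1^{-d}-C\Lambda^{-d},\qquad|\langle m_{h_2},m\rangle|\le C\Lambda^{-d/2},$$

with constants independent of $\Lambda$. So $\Lambda$ can be fixed in such a way that

$$\langle m_{h_1}-m_{h_2},m\rangle\ge c. \tag{11.1}$$

The next step is to show that, with $P_0$-probability at least $0.9$,

$$d_I(h_i)\le3,\qquad d_I(h_i)\le\inf_hd_I(h)+\theta_n,\qquad i=1,2. \tag{11.2}$$

Here $\theta_n=\Lambda_1r^{d/2}$ in Case I, for a large constant $\Lambda_1$, and $\theta_n=n^{\alpha/3}\eta_0$ in Case II.

The last argument of Section 7, applied to $m$, gives $\|S_hm-m_h\|\preceq\eta_0$. The Bernstein bound of Lemma 2(a), applied to $K$ and to $K^2$, shows that $v$ equals $\tau\mu(h)z^{-d}$ up to a relative error $\preceq\eta_0$. Since $G\ge1$, with probability tending to one

$$|d_C-G|\preceq\eta_0G\qquad\text{on }H_n. \tag{11.3}$$

In Case II, (11.2) follows from (11.3) and Lemma 5(b).

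In Case I, the same two bounds show that bandwidths below $cr$ have $d_I>3$, for a small constant $c$. On $[cr,\Lambda r]$ the error in (11.3) is $o(r^{d/2})$. It remains to bound $Z=d_I-d_C$ on that interval without losing a power of $n$.

Since $K$ is Lipschitz, the derivatives $h\partial_hp_i$ obey the bound in (10.1) in absolute value. So $h\partial_hA$ satisfies (10.3), and $\|\beta\|+\|h\partial_h\beta\|\le C(1+\|m\|_n)=O_P(1)$. The calculation leading to (10.4) shows that $Z$ and $h\partial_hZ$ have conditional standard deviations $O_P(r^{d/2})$, uniformly on the interval. Hence

$$\sup|Z|\le|Z(\Lambda r)|+\int_{cr}^{\Lambda r}|\partial_hZ|\,dh=O_P(r^{d/2}),$$

and (11.2) follows.

Now define the perturbation, with another large constant $\Lambda_2$. In Case I let $u=\Lambda_2\theta_nm$.

In Case II, note that $m$ and $m_h$ are bounded by $Cr^{-d/2}$, and that the support of $m$ has volume $O(r^d)$. By (11.1), there is a set of volume at least $cr^d$ on which $m_{h_1}-m_{h_2}$ has constant sign and absolute value at least $cr^{-d/2}$. Choose a subset $\Omega$ of volume $1/(10n)$, and let $u$ be $\Lambda_2\theta_nnr^{d/2}1_\Omega$ multiplied by that sign.

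In both cases $\Lambda_2$ can be fixed so that

$$\langle m_{h_1}-m_{h_2},u\rangle\ge3\theta_n,\qquad\int|u|\le C\theta_nr^{d/2}.$$

Bernstein's inequality gives $\sup|S_{h_i}m-m_{h_i}|=o_P(r^{-d/2})$. Since $G(h_i)\le2$, the noise part of $\hat m_{h_i}(x)$ has bounded conditional variance on typical designs. Thus $y(h)=\langle\hat m_h,u\rangle$ satisfies

$$y(h_1)-y(h_2)\ge2\theta_n \tag{11.4}$$

with $P_0$-probability tending to one.

Let $P_\pm$ be the law with regression function $m\pm u$. Its loss is

$$d_\pm(h)=\|\hat m_h-m\|^2\mp2y(h)+\text{a term not depending on }h .$$

Suppose that (11.2) and (11.4) hold. If $y(\tilde h)\le\frac12[y(h_1)+y(h_2)]$, then $d_+(\tilde h)\ge d_+(h_1)+\theta_n$. Otherwise $d_-(\tilde h)\ge d_-(h_2)+\theta_n$. Hence, for one of the two signs, the event

$$\mathcal A=\Big\{d_\pm(\tilde h)\ge\inf_hd_\pm+\theta_n,\quad\inf_hd_\pm\le6+2\|u\|^2\Big\}$$

has $P_0(\mathcal A)\ge0.4$.

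In Case I, the Kullback–Leibler divergence between the laws of the sample is $n\|u\|^2/(2\sigma^2)\le C$. The data processing inequality gives

$$P_0(\mathcal A)\log[1/P_\pm(\mathcal A)]\le C+\log2,$$

so $P_\pm(\mathcal A)\ge c$. On $\mathcal A$, the relative excess loss is at least $c\bar h^{d/2}\ge c'\rho_n^*$.

In Case II, the two laws agree on the event that no design point falls in $\Omega$, so $P_\pm(\mathcal A)\ge0.3$. Here $\|u\|^2\le C\theta_n^2nr^d\le Cn^{2\alpha/3}$. On $\mathcal A$, the relative excess loss is therefore at least $cn^{-\alpha/3}\eta_0\ge c'n^{-7\alpha/12}\rho_n^*$.

Both bounds exceed $n^{-\alpha}\rho_n^*$ for large $n$. ∎
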